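\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\grad}{\nabla}
\newcommand{\eopt}{\epsilon_{\mathbf{opt}}}
\newcommand{\efar}{\epsilon_{\mathbf{far}}}
\newcommand{\einf}{\epsilon_{\mathbf{inf}}}

\begin{document}

\title{Iteration lower bounds for a one-phase interior point method\\ on problems without KKT points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-phase interior point method of Hinder and Ye reduces the constraint violation and the barrier parameter $\mu$ at the same rate, using a nonlinear slack update. It is known to terminate finitely. We show that this design cannot converge linearly on any convex polynomial problem that has a nonempty bounded feasible set and no KKT point. If the problem is quadratic, then reaching $\mu\le\epsilon$ takes $\Omega(\epsilon^{-\kappa})$ aggressive steps (steps that reduce $\mu$), where $\kappa\in\{1/4,3/8,7/16,\dots\}$ is determined by the problem. A variant of the method attains this exponent on every such problem, whereas a two-phase barrier method needs only $O(\log(1/\epsilon))$ Newton steps. With one concave quadratic constraint, we give examples whose exponents approach $1$. Hence the exponent in the $O(1/\epsilon)$ bound on aggressive steps that follows from Hinder and Ye's analysis cannot be lowered. The lower bounds hold for every fixed initialization and for arbitrary step sizes, regularization, dual updates and stabilization steps. They assume that each aggressive step follows a Newton direction computed at the current iterate.
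\end{abstract}

\section{Introduction}

We study interior point methods (IPMs) for
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad a(x)\le 0,
\end{equation}
with $f:\R^n\to\R$ and $a:\R^n\to\R^m$ smooth. A KKT point is a pair $(x,y)$ with
\[
\grad f(x)+\grad a(x)^Ty=0,\qquad y^Ta(x)=0,\qquad a(x)\le0,\qquad y\ge0 .
\]
Without a constraint qualification, \eqref{problem} may have a solution but no KKT point. Approximate KKT points still exist, and we ask how long it takes to reach one.

The infeasible-start IPMs of Lustig \cite{lustig} and Mehrotra \cite{mehrotra} for linear programming approach feasibility and optimality together. W\"achter and Biegler \cite{wb2000} found a small nonlinear problem on which direct extensions of these methods stall. Later solvers therefore added a penalty term or a separate feasibility phase, as in IPOPT \cite{ipopt}. Hinder and Ye \cite{hy} showed that neither is needed for global convergence. Their one-phase method keeps the primal residual $a(x)+s$ exactly proportional to the barrier parameter $\mu$, by recomputing the slacks $s$ from the constraint values after each step. Without any constraint qualification, it finds a certificate of local optimality, local infeasibility or unboundedness in finitely many iterations. On convex problems, equal rates also keep the multipliers bounded when the iterates converge to a KKT point. This was proved by Haeser, Hinder and Ye \cite{hhy}, extending a result of Mizuno, Todd and Ye \cite{mty}.

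Since the method is modeled on linear programming algorithms, one might hope to improve finite termination to an $O(\log(1/\epsilon))$ iteration bound, at least when the log barrier is self-concordant. This already fails for
\begin{equation}\label{toy}
\min\ -x\quad\text{s.t.}\quad x^2\le0 .
\end{equation}
Informally, the reason is as follows. The iterates satisfy $x^2+s=\mu$. Near the central path we have $x\approx\mu^{1/2}$, $y\approx\mu^{-1/2}/2$ and $s\approx2\mu^{3/2}$. A Newton step that reduces $\mu$ by a fraction $\rho$ moves $x$ by about $\rho\mu^{1/2}/2$. The slack update subtracts the linearization error, about $\rho^2\mu/4$, from $s$. Thus $s$ stays positive only if $\rho=O(\mu^{1/4})$.

Our main contribution is to prove that such a slowdown occurs on every instance in a broad class, and to find its exact size for convex quadratically constrained quadratic programs (QCQPs). We count the aggressive steps needed to reach $\mu\le\epsilon$ from a fixed initialization, as $\epsilon\to0$. The algorithms covered are those of Definition~\ref{def:run}. All problems below have a nonempty bounded feasible set.
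\begin{enumerate}
\item On every convex polynomial problem without a KKT point, with constraints of degree at most $D$, the count is $\Omega(\epsilon^{-1/(2D)})$ (Theorem~\ref{thm:lower}).
\item Every convex QCQP without a KKT point has an integer level $\ell\ge1$ for which the count is
\[
\Omega\big(\epsilon^{-(1-2^{-\ell})/2}\big).
\]
A one-phase algorithm that does not know $\ell$ attains this count, with $O(\log\log(1/\epsilon))$ Newton steps per aggressive step. When a KKT point exists, it takes $O(\log(1/\epsilon))$ aggressive steps (Theorem~\ref{thm:exact}). These upper bounds need one parameter of the method to be sufficiently small.
\item For each $n\ge3$ there is a QCQP in $n$ variables, with a single nonconvex constraint, on which the count is $\Omega(\epsilon^{-1+3\cdot2^{-n}})$ (Theorem~\ref{thm:nonconvex}). The argument of \cite{hy} gives $O(1/\epsilon)$ when the shifted feasible region is bounded, so the worst-case exponent is exactly $1$.
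\end{enumerate}
The main difficulty is that the method is not confined to a narrow neighborhood of a path. Its dual residual is small only relative to the diverging multipliers, its direction may be regularized by any amount, and its primal step is not limited by positivity of the dual variables. Lemma~\ref{lem:speed} shows that none of these freedoms helps.

Known iteration bounds for log barrier methods with general nonlinear constraints \cite{hy2,hamad} concern other algorithms; for example, \cite{hy2} handles an infeasible start with two phases. The lower bounds of \cite{abgj,agv} for path-following methods use families of linear programs whose dimension and coefficients grow, and they are compatible with linear convergence on each member. Our bounds concern a fixed problem. In that respect they are closer to the example of \cite{wb2000}, and their cause, constraint curvature that shortens a Newton step, is related to the Maratos effect \cite{maratos}.

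The level $\ell$ is a version, depending on the objective, of the degree of singularity introduced by Wang and Pang \cite{wangpang} for convex quadratic inequalities and by Sturm \cite{sturm} for matrix inequalities. The closest work on singular problems that we know is for semidefinite programs. Sremac, Woerdeman and Wolkowicz \cite{sww} relate the singularity degree to the convergence of an infeasible central path as a function of its parameter. Tsuchiya et al.\ \cite{tlmo} study the limiting objective values of infeasible IPMs. Our question is the complementary one of how many iterations it takes to reduce the parameter.

Section~\ref{sec:class} defines the class of algorithms. Section~\ref{sec:lower} gives the lower bound for convex problems, and Section~\ref{sec:upper} gives the matching algorithm for convex QCQPs. Section~\ref{sec:nonconvex} treats nonconvex constraints. The longer proofs are in the appendices.

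\paragraph{Notation} We write $S$ and $Y$ for the diagonal matrices with diagonals $s$ and $y$, $e$ for the all-ones vector, and $\grad a$ for the $m\times n$ Jacobian. An unmarked norm is Euclidean. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, may depend on the problem, the initialization and the fixed parameters, but not on the iterate. A quantity that is $\Theta(t)$, with $t>0$, is positive.

\section{A class of one-phase algorithms}\label{sec:class}

We recall the parts of \cite{hy} that we need. Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\bar\gamma\in[0,1)$. For a fixed vector $w\ge0$, every iterate $(\mu,x,s,y)$ satisfies
\begin{equation}\label{invariant}
\mu,s,y>0,\qquad a(x)+s=\mu w,\qquad \beta_2\le s_iy_i/\mu\le1/\beta_2\quad\text{for all } i .
\end{equation}
An \emph{initialization} consists of $w$ and a point $(\mu^0,x^0,s^0,y^0)$ satisfying \eqref{invariant}. Since $\mu$ never increases, the iterates stay in the shifted feasible region
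\[
\X:=\{x:a(x)\le\mu^0w\}.
\]
We use the modified Lagrangian of \cite{hy} and a measure of the multiplier size:
\[
\Lag_\mu(x,y):=f(x)+(y-\beta_1\mu e)^Ta(x),\qquad \Lambda:=1+\|y\|_1 .
\]
Derivatives of $\Lag_\mu$ are taken with respect to $x$.

\subsection{Direction computation}

Given a target reduction $\gamma\in[0,1]$ and a regularization parameter $\delta\ge0$, the direction solves
\begin{subequations}\label{newton}
\begin{align}
(\grad^2\Lag_\mu(x,y)+\delta I)d_x+\grad a(x)^Td_y&=-\grad\Lag_{\gamma\mu}(x,y),\\
\grad a(x)d_x+d_s&=-(1-\gamma)\mu w,\\
Sd_y+Yd_s&=\gamma\mu e-Ys .
\end{align}
\end{subequations}
Stabilization steps have $\gamma=1$ and aggressive steps have $\gamma<1$. An aggressive step is taken only when a switching test is passed. Our lower bounds use just one consequence of that test:
\begin{equation}\label{switch}
\|\grad\Lag_\mu(x,y)\|_\infty\le\mu\Lambda .
\end{equation}

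\subsection{Updating the iterates}

For a primal step size $\alpha\in(0,1]$, put $\rho:=(1-\gamma)\alpha$. The update is
\begin{equation}\label{update}
\mu^+=(1-\rho)\mu,\qquad x^+=x+\alpha d_x,\qquad s^+=\mu^+w-a(x^+).
\end{equation}

\begin{definition}\label{def:run}
A \emph{one-phase run} is a finite or infinite sequence of points satisfying \eqref{invariant}, starting from the initialization, in which each transition has one of two types.
\begin{enumerate}
\item A \emph{stabilization step} is any transition with $\mu^+=\mu$.
\item An \emph{aggressive step} starts at a point satisfying \eqref{switch} and obeys \eqref{newton} and \eqref{update} for some $\gamma\in[0,\bar\gamma]$, $\delta\ge0$ and $\alpha\in(0,1]$. The vector $y^+$ is restricted only by \eqref{invariant}.
\end{enumerate}
We let $N(\epsilon)$ be the number of aggressive steps taken until $\mu\le\epsilon$, with $N(\epsilon)=\infty$ if this never happens.
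\end{definition}

In particular, a run may solve each barrier subproblem exactly at no cost. With $\bar\gamma=1/2$, the definition covers the simplified method \cite[Algorithm~1]{hy} and the practical method \cite[Algorithm~4]{hy} with one inner iteration per factorization. It does not cover aggressive steps that reuse an older factorization, which the default of two inner iterations permits. The simplified method also imposes $\alpha\le\mu$, which by itself makes it slow. The practical method has no such cap, and we do not assume one.

\subsection{Termination criterion}\label{sec:termination}

The optimality test of \cite{hy} is
\begin{equation}\label{opt-test}
\sigma(y)\|\grad\Lag_0(x,y)\|_\infty\le\eopt,\qquad \sigma(y)\|Sy\|_\infty\le\eopt,\qquad\|a(x)+s\|_\infty\le\eopt,
\end{equation}
where $\sigma(y)\in(0,1]$ is a scaling factor. The tolerance does not otherwise affect the iterates. If $w\ne0$, the last inequality says that $\mu\le\eopt/\|w\|_\infty$. Passing the test therefore takes at least $N(\eopt/\|w\|_\infty)$ aggressive steps.

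The method has two other exits. It reports unboundedness when $\|x\|_\infty$ is very large, and infeasibility when
\begin{equation}\label{inf-test}
a(x)^Ty>0,\qquad\|\grad a(x)^Ty\|_1\le\efar\,a(x)^Ty,\qquad\|\grad a(x)^Ty\|_1+s^Ty\le\einf\|y\|_1 .
\end{equation}
Our problems are feasible and have bounded $\X$, so neither report would be correct. Moreover, if $a$ is convex and $x^*$ is feasible, then $a(x)^Ty\le\|\grad a(x)^Ty\|_1\|x-x^*\|_\infty$. In that case \eqref{inf-test} never holds if the $\ell_\infty$ diameter of $\X$ is less than $1/\efar$.

\section{Lower bounds for convex problems}\label{sec:lower}

We work under one of the following assumptions.

\begin{assumption}\label{as:poly}
The functions $f,a_1,\dots,a_m$ are convex polynomials, each $a_i$ has degree at most $D$, where $D\ge2$, and $\{x:a(x)\le0\}$ is nonempty and bounded.
\end{assumption}

\begin{assumption}\label{as:quad}
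Assumption~\ref{as:poly} holds with $D=2$, and $f$ has degree at most two.
\end{assumption}

The convex function $\max_ia_i$ then has a nonempty bounded sublevel set. Hence all its sublevel sets are compact, and so is $\X$.

\subsection{Sensitivity of the optimal value}

For $t\ge0$, define
\[
v(t):=\min\{f(x):a(x)\le te\}.
\]
If $(x^*,y^*)$ is a KKT point, then $v(0)-v(t)\le\|y^*\|_1t$ by convexity. Otherwise the optimal value is much more sensitive.

\begin{lemma}\label{lem:value}
Suppose Assumption~\ref{as:poly} holds and there is no KKT point. Then $v(0)-v(t)=\Theta(t^\theta)$ as $t\to0$, for some $\theta\in(0,1/2]$. Under Assumption~\ref{as:quad}, $\theta=2^{-\ell}$ for an integer $\ell$ with $1\le\ell\le\min\{m,n\}$.
\end{lemma}

Appendix~\ref{app:value} gives the proof. It uses the reduction behind the error bound of \cite{wangpang}, a form of facial reduction \cite{bw}, and keeps track of estimates in both directions. We call $\ell$ the \emph{level} of the QCQP. If there is a KKT point, we set $\ell=0$ and $\theta=1$. Every level occurs. For the standard chain
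\begin{equation}\label{chain}
\min\ -x_1\quad\text{s.t.}\quad x_i^2\le x_{i+1}\ \ (1\le i<n),\qquad x_n^2\le0,
\end{equation}
taking successive square roots gives $\ell=n$. The case $n=1$ is \eqref{toy}.

\subsection{The length of aggressive steps}

For an aggressive step, write $(\Delta x,\Delta s,\Delta y):=\alpha(d_x,d_s,d_y)$. Note that $\Delta s$ and $\Delta y$ need not equal $s^+-s$ and $y^+-y$. The next lemma records what we use about the Newton system. It does not require convexity.

\begin{lemma}\label{lem:basic}
Suppose $f$ and $a$ are twice continuously differentiable and $\X$ is bounded. At every aggressive step,
\begin{subequations}\label{basic}
\begin{align}
\grad\Lag_0(x,y)&=O(\mu\Lambda),\label{b0}\\
(\grad^2\Lag_0(x,y)+\delta I)\Delta x+\grad a(x)^T\Delta y&=O(\mu+\rho\mu\Lambda),\label{b1}\\
\grad a(x)\Delta x+\Delta s&=-\rho\mu w,\label{b2}\\
S\Delta y+Y\Delta s&=O(\mu).\label{b3}
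\end{align}
\end{subequations}
If $a_i$ is convex, then
\begin{equation}\label{dy-upper}
\Delta y_i\le C\Lambda .
\end{equation}
If $\grad^2\Lag_0(x,y)\succeq0$ and $\rho\Lambda\ge1$, then
\begin{equation}\label{energy}
0\le\delta\|\Delta x\|^2\le\rho\mu\,(w^T\Delta y+C\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
Both $x$ and $x^+$ lie in $\X$, so $\Delta x=O(1)$. On $\X$, the first and second derivatives of $\Lag_\mu$, $\Lag_{\gamma\mu}$ and $\Lag_0$ differ by $O(\mu)$. Thus \eqref{switch} gives \eqref{b0}. Multiplying \eqref{newton} by $\alpha\le\min\{1,\rho/(1-\bar\gamma)\}$ gives the rest of \eqref{basic}.

If $a_i$ is convex, then $0<s_i^+\le s_i+\Delta s_i$. By \eqref{b3} and \eqref{invariant}, $s_i\Delta y_i\le s_iy_i+C\mu\le Cs_iy_i$. This proves \eqref{dy-upper}.

Finally, take the inner product of \eqref{b1} with $\Delta x$ and use \eqref{b2}:
\[
\Delta x^T(\grad^2\Lag_0(x,y)+\delta I)\Delta x=\rho\mu\,w^T\Delta y+\Delta s^T\Delta y+O(\mu+\rho\mu\Lambda).
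\]
Since $4s_iy_i\,\Delta s_i\Delta y_i\le(s_i\Delta y_i+y_i\Delta s_i)^2=O(\mu^2)$, we have $\Delta s^T\Delta y\le C\mu$. This proves \eqref{energy}.
\end{proof}

We now show that the multipliers are large whenever an aggressive step is taken.

\begin{lemma}\label{lem:growth}
Suppose Assumption~\ref{as:poly} holds and there is no KKT point. Then $\Lambda\ge c\mu^{\theta-1}$ at every aggressive step with sufficiently small $\mu$.
\end{lemma}

\begin{proof}
Let $K$ be a constant to be chosen, let $K\mu$ be small, and let $z$ attain $v(K\mu)$. Convexity of $\Lag_0(\cdot,y)$ and \eqref{b0} give
\[
f(z)+y^Ta(z)\ge f(x)+y^Ta(x)-C\mu\Lambda .
\]
Here $y^Ta(z)\le K\mu\Lambda$ and $y^Ta(x)\ge-s^Ty\ge-C\mu$. Also $f(x)\ge v(\|w\|_\infty\mu)$. By Lemma~\ref{lem:value},
\[
(K+C)\mu\Lambda\ge v(\|w\|_\infty\mu)-v(K\mu)\ge(cK^\theta-C)\mu^\theta,
\]
with $c$ and $C$ independent of $K$. Choose $K$ so that $cK^\theta-C\ge1$.
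\end{proof}

The key lemma says that large multipliers force short steps.

\begin{lemma}\label{lem:speed}
Suppose Assumption~\ref{as:poly} holds. Then $\rho\le C\Lambda^{-1/D}$ at every aggressive step with sufficiently small $\mu$.
\end{lemma}

The proof is in Appendix~\ref{app:speed}; here is its outline. If the multipliers diverge, a limit $\lambda$ of $y/\Lambda$ defines a nonnegative convex polynomial $\lambda^Ta$. It plays the role of $x^2$ in \eqref{toy}. Its slack is $O(\mu/\Lambda)$, while the step produces a linearization error of at least $c\rho^D\mu$ in it. The step could survive this error only if the direction greatly increased the slacks in the support of $\lambda$. By \eqref{b3}, that would need a very negative entry of $\Delta y$. We exclude this by combining the upper bound \eqref{dy-upper} on each entry with the lower bound \eqref{energy} on a weighted sum.

\subsection{Main result}

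\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as:poly} holds and there is no KKT point. Let $\kappa:=(1-\theta)/D$, so that $\kappa\ge1/(2D)$. For every initialization there are $c,\bar\mu>0$ with the following property. Any one-phase run needs at least $c(\epsilon^{-\kappa}-\mu^{-\kappa})$ aggressive steps to pass from barrier parameter $\mu\le\bar\mu$ to a barrier parameter at most $\epsilon$. In particular, every run satisfies
\[
\liminf_{\epsilon\to0}\ \epsilon^{\kappa}N(\epsilon)\ge c .
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:growth} and \ref{lem:speed}, there is $\bar\mu>0$ such that $\rho\le C\mu^\kappa\le1/2$ at every aggressive step with $\mu\le\bar\mu$. Since $\kappa\le1$,
\begin{equation}\label{count}
(\mu^+)^{-\kappa}\le\mu^{-\kappa}(1+2\rho)\le\mu^{-\kappa}+2C .
\end{equation}
Summing gives the first claim. If $\mu\to0$ along the run, apply that claim at the first iterate with $\mu\le\bar\mu$. Otherwise $N(\epsilon)=\infty$ for all small $\epsilon$.
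\end{proof}

The slowdown also affects nearby regular problems. Suppose $w>0$, and replace $a$ by $a-\eta w$ with $\eta>0$, so that Slater's condition holds. While $\mu\ge\eta$, the steps on the new problem satisfy \eqref{invariant} and \eqref{basic} for the original one, with $\mu+\eta$ in place of $\mu$, with $\rho\mu/(\mu+\eta)$ in place of $\rho$, and with constants independent of $\eta$. The proofs use nothing else about a step. Hence $\rho\le C\mu^\kappa$ for all sufficiently small $\mu\ge\eta$, uniformly in $\eta$.

\section{A matching algorithm for convex QCQPs}\label{sec:upper}

This section shows that Theorem~\ref{thm:lower} has the right exponent on every problem to which it applies under Assumption~\ref{as:quad}. The barrier function of \cite{hy} is
\[
\psi_\mu(x):=f(x)-\mu\sum_i\big(\beta_1a_i(x)+\log(\mu w_i-a_i(x))\big).
\]
The term with $\beta_1$ is concave, so we ask that it be small.

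\begin{assumption}\label{as:beta}
For all $i$ and all $x\in\X$, we have $\beta_1(\mu^0w_i-a_i(x))\le1/2$.
\end{assumption}

This always holds for $\beta_1=0$. For the default $\beta_1=10^{-4}$ of \cite{hy}, it holds if no slack can exceed $5000$.

\subsection{The algorithm}

For $0<\mu\le\mu^0$ and $s=\mu w-a(x)>0$, we choose $y=\mu S^{-1}e$. Then $\grad\Lag_\mu(x,y)=\grad\psi_\mu(x)$. By Assumption~\ref{as:beta}, $H:=\grad^2\Lag_\mu(x,y)$ is positive semidefinite. We define a seminorm on directions $(t,u)\in\R\times\R^n$ and a Newton decrement:
\[
\|(t,u)\|_{\mu,x}^2:=\frac{u^THu}{\mu}+\big\|S^{-1}(tw-\grad a(x)u)\big\|^2,\qquad
\nu^2:=\frac8\mu\,\grad\psi_\mu(x)^T\grad^2\psi_\mu(x)^{-1}\grad\psi_\mu(x).
\]
Algorithm~\ref{alg} takes steps that are short in this seminorm, as is usual in self-concordant path following \cite{nn,nt}. It differs from \cite{hy} in its step sizes and dual update. Its switching test is stricter than the one in \cite{hy}.

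\begin{algorithm}[H]
\textbf{Input:} an initialization. Set $\tau\gets1/500$ and $(\mu,x)\gets(\mu^0,x^0)$. Repeat the following.
\begin{enumerate}[label=A.\arabic*]
\item Set $s\gets\mu w-a(x)$ and $y\gets\mu S^{-1}e$, and compute $\nu$.
\item If $\nu\le\tau$ and $\|\grad\psi_\mu(x)\|_1\le\mu$, \emph{take an aggressive step}. Solve \eqref{newton} with $\gamma=\delta=0$ and apply \eqref{update} with
\[
\alpha=\frac{\tau}{\sqrt m+\|(-\mu,d_x)\|_{\mu,x}} .
\]
\item Otherwise, \emph{take a stabilization step}. Solve \eqref{newton} with $\gamma=1$ and $\delta=0$, and apply \eqref{update} with $\alpha=1/(1+\nu)$.
\end{enumerate}
\caption{A short-step one-phase algorithm}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:agg}
Suppose Assumptions~\ref{as:quad} and \ref{as:beta} hold. Every aggressive step of Algorithm~\ref{alg} has $s^+>0$ and $\rho\ge c\mu^{(1-\theta)/2}$.
\end{lemma}

\begin{lemma}\label{lem:stab}
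Suppose Assumptions~\ref{as:quad} and \ref{as:beta} hold. Algorithm~\ref{alg} takes its first aggressive step after finitely many iterations. Each aggressive step is followed by $O(\log\log(3+1/\mu))$ consecutive stabilization steps.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:upper}. The idea behind Lemma~\ref{lem:agg} is that the squared speed of the central path is controlled by the derivative of $w^Ty$.

\subsection{The exact exponent}

\begin{theorem}\label{thm:exact}
Suppose Assumption~\ref{as:quad} holds and the problem has level $\ell$. Fix an initialization and let $\kappa=(1-2^{-\ell})/2$.
\begin{enumerate}
\item If $\ell\ge1$, every one-phase run has $N(\epsilon)=\Omega(\epsilon^{-\kappa})$ as $\epsilon\to0$.
\item If Assumption~\ref{as:beta} holds, Algorithm~\ref{alg} generates a one-phase run. It has $N(\epsilon)=O(\epsilon^{-\kappa})$ if $\ell\ge1$ and $N(\epsilon)=O(\log(1/\epsilon))$ if $\ell=0$. It reaches $\mu\le\epsilon$ in $O(N(\epsilon)\log\log(1/\epsilon))$ iterations in total.
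\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:lower} with $D=2$ and $\theta=2^{-\ell}$. For the second, the iterates satisfy \eqref{invariant} because $Sy=\mu e$, and the test in A.2 implies \eqref{switch}. The initial reset of $y$ is a stabilization step. By Lemma~\ref{lem:agg}, halving $\mu$ takes $O(\mu^{-\kappa})$ aggressive steps. Summing over the halvings bounds $N(\epsilon)$, and Lemma~\ref{lem:stab} bounds the other iterations.
\end{proof}

When the test in A.2 holds, all three residuals in \eqref{opt-test} are $O(\mu)$. The same bounds therefore apply to passing the optimality test with $\eopt=\epsilon$.

\subsection{Comparison with a two-phase method}

These problems are not hard for barrier methods in general. The following consequence of the standard theory \cite{nn} is included for comparison.

\begin{observation}
Under Assumption~\ref{as:quad}, a two-phase barrier method satisfies \eqref{opt-test} with $\eopt=\epsilon$ after $O(\log(1/\epsilon))$ Newton steps.
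\end{observation}

\begin{proof}
The problem $\min\{t:a(x)\le te\}$ is strictly feasible, has compact sublevel sets and has optimal value at most zero. Short-step path following finds a point with $a(x)\le\epsilon e/2$ in $O(\log(1/\epsilon))$ steps. Now consider the self-concordant function $f/\mu-\sum_i\log(\epsilon-a_i)$. For $\mu=1$, its value at this point is within $O(\log(1/\epsilon))$ of its minimum. Damped Newton steps, followed by path following down to $\mu=\epsilon$, take $O(\log(1/\epsilon))$ iterations.

Set $s=\epsilon e-a(x)$ and $y=\epsilon S^{-1}e$. On the central path $y=O(1/\epsilon)$, because a feasible point of \eqref{problem} has all slacks at least $\epsilon$. The Hessian there is thus bounded by a polynomial in $1/\epsilon$. Another $O(\log\log(1/\epsilon))$ Newton steps give $\|\grad\Lag_0(x,y)\|_\infty\le\epsilon$.
\end{proof}

\section{Lower bounds for nonconvex problems}\label{sec:nonconvex}

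We first make explicit the bound that the argument of \cite[Section~3.2.1]{hy} provides.

\begin{observation}\label{obs:general}
Suppose $f$ and $a$ are twice continuously differentiable and $\X$ is bounded. For fixed $\efar$ and $\einf$, the algorithms of \cite{hy} take $O(1/\epsilon)$ aggressive steps with $\mu>\epsilon$.
\end{observation}

\begin{proof}
Their switching test includes the condition $\|\grad\Lag_\mu(x,y)\|_1\le\|\grad f(x)-\beta_1\mu\grad a(x)^Te\|_1+s^Ty$, so $\grad a(x)^Ty=O(1)$. A step is taken only if \eqref{inf-test} fails, and then $a(x)^Ty\le C$ or $\|y\|_1\le C$. In either case $\mu w^Ty=a(x)^Ty+s^Ty\le C$. An accepted step has $\gamma\le1/2$ and
\[
\alpha\ge c\min\Big\{1,\min_{i:w_i>0}\frac{s_i}{\mu w_i}\Big\}\ge c\min\Big\{1,\frac{\beta_2}{w^Ty}\Big\}.
\]
Hence $\rho\ge c\mu$, and $1/\mu$ grows by at least $c$ at each aggressive step.
\end{proof}

The January 2018 version of \cite{hy} states a bound on $w^Ty$ that is independent of $\mu$. One case of its proof loses a factor of $\mu$, and \eqref{toy} shows that the bound must depend on $\mu$. This does not affect finite termination, which needs the bound only for $\mu$ bounded away from zero.

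Observation~\ref{obs:general} uses only the minimum step size, which is achievable with almost no movement in $x$. One might expect Newton directions to do much better. To see that they need not, we bend the last constraint of the chain \eqref{chain} along a parabola. For $n\ge3$, consider
\begin{subequations}\label{bent}
\begin{align}
\min_{x\in\R^n}\ \ &-x_1\\
a_i(x)&:=x_i^2-x_{i+1}\le0\qquad(1\le i\le n-2),\\
a_{n-1}(x)&:=x_{n-1}^2+x_1^2-x_n\le0,\\
a_n(x)&:=x_n-x_1^2\le0 .
\end{align}
\end{subequations}
Only $a_n$ is nonconvex. Since $a_{n-1}+a_n=x_{n-1}^2$, the origin is the only feasible point, and $\X$ is bounded for every initialization.

The infeasibility test does not cut the run short here. Let $u=(x_1,\dots,x_{n-1},x_n+x_1^2)$. Then $\grad a(x)u\ge a(x)$, so $a(x)^Ty\le\|\grad a(x)^Ty\|_1\|u\|_\infty$. For example, if $\mu^0\|w\|_\infty\le1$, then $\|u\|_\infty\le9$ on $\X$, and \eqref{inf-test} never holds for $\efar<1/9$.

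\begin{lemma}\label{lem:bent}
On problem \eqref{bent}, every aggressive step with sufficiently small $\mu$ has $\rho\le C\mu^{1-3\cdot2^{-n}}$.
\end{lemma}

The proof is in Appendix~\ref{app:bent}. In \eqref{chain}, the constraint with the smallest slack is curved only in the variable that moves least. In \eqref{bent} it is also curved in $x_1$, which moves most.

\begin{theorem}\label{thm:nonconvex}
Let $n\ge3$. For every initialization, every one-phase run on problem \eqref{bent} has
\[
N(\epsilon)=\Omega\big(\epsilon^{-1+3\cdot2^{-n}}\big)\quad\text{as }\epsilon\to0 .
\]
Consequently, for $\kappa<1$, no algorithm that generates one-phase runs from a fixed initialization has $N(\epsilon)=O(\epsilon^{-\kappa})$ on all feasible QCQPs with bounded shifted feasible regions, even with constants depending on the problem.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:bent} in \eqref{count}, with exponent $1-3\cdot2^{-n}$, and conclude as in Theorem~\ref{thm:lower}. For the second claim, take $n$ large.
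\end{proof}

For $n=3$ the exponent is $5/8$, which exceeds every exponent in Theorem~\ref{thm:exact}.

\section{Conclusion and avenues for further work}

Reducing feasibility and complementarity at the same rate keeps the multipliers of a convex problem bounded when a KKT point exists. When none exists, the same rule makes some slacks much smaller than the shift, and the nonlinear slack update then forces short steps. For convex QCQPs with a nonempty bounded feasible set we have determined the cost on each instance.

The hypotheses indicate what a faster method could change. It could let the ratio of complementarity to infeasibility grow with the multipliers. It could choose the initialization as a function of $\epsilon$; as noted in \cite{hy}, a very large $\mu^0$ makes the method behave like a two-phase one. It could also leave the Newton ray, for instance through second-order corrections. Our bounds do not apply to these modifications, or to aggressive steps with reused factorizations. We do not know whether a bounded number of corrections per step can restore linear convergence. We also do not know the exact exponent for constraints of degree greater than two.

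\appendix

\section{Proofs for the convex lower bound}

We use the following standard fact here and in Appendix~\ref{app:upper}; see \cite{bcr}.

\begin{fact}\label{fact:puiseux}
A positive semialgebraic function $g$ on $(0,t_0)$ has a convergent Puiseux expansion near zero. In particular, as $t\to0$, $g(t)=\Theta(t^r)$ for some rational $r$, and $tg'(t)=O(g(t))$.
\end{fact}

\subsection{Proof of Lemma~\ref{lem:value}}\label{app:value}

Translate so that $0$ is a solution and $f(0)=0$. Let $A$ be the set of constraints active at $0$. There is no multiplier at $0$, so Farkas' lemma gives $p$ with $\grad f(0)^Tp<0$ and $\grad a_i(0)^Tp\le0$ for $i\in A$. Evaluating $f$ and $a$ at a small constant multiple of $\sqrt t\,p$ shows that
\begin{equation}\label{sqrt}
v(0)-v(t)\ge c\sqrt t\quad\text{for small }t .
\end{equation}
The function $v$ is semialgebraic, and $v(t)\to v(0)$ by compactness. Fact~\ref{fact:puiseux} gives the first claim.

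Now suppose Assumption~\ref{as:quad} holds. With $V=\R^n$, define
\begin{equation}\label{h}
h(t):=\max\{-f(x):x\in V,\ \|x\|\le1,\ a_i(x)\le t\ \text{ for } i\in A\}.
\end{equation}
For $r\in(0,1]$, convexity gives $f(rx)\le rf(x)$, and $a_i(rx)\le ra_i(x)$ for $i\in A$. Fix $r$ so small that multiplication by $r$ maps $\{x:a(x)\le e\}$ into the unit ball, and maps the unit ball into the region where the inactive constraints hold. Then
\[
r\,h(t)\le v(0)-v(t)\le h(t)/r\qquad(0\le t\le1).
\]
It therefore suffices to prove the following claim.

\medskip
\noindent\emph{Claim.} Let $V$ be a Euclidean space. Let $f$ and $a_i$, $i\in A$, be convex quadratics on $V$ that vanish at $0$. Suppose that the function \eqref{h} has $h(0)=0$ and that there is no multiplier at $0$. Then $h(t)=\Theta(t^{2^{-\ell}})$ for an integer $\ell$ with $1\le\ell\le\min\{|A|,\dim V\}$.

\medskip
We use induction on $\dim V$. The case $V=\{0\}$ is vacuous. The function $h$ is concave and nondecreasing, so $h(Ct)\le Ch(t)$ for $C\ge1$. The argument for \eqref{sqrt} gives $h(t)\ge c\sqrt t$.

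Write $a_i(x)=g_i^Tx+\frac12x^TQ_ix$. Tucker's theorem \cite{tucker} gives $\lambda\ge0$ and $u\in V$ such that
\[
\sum_{i\in A}\lambda_ig_i=0,\qquad g_i^Tu=0\ \text{ if }\lambda_i>0,\qquad g_i^Tu<0\ \text{ if }\lambda_i=0 .
\]
Let $P=\{i:\lambda_i>0\}$ and $J=A\setminus P$. After scaling $u$, we have $\|u\|\le1$ and $a_j(u)\le-c_0$ for $j\in J$, with $c_0>0$. Put
\[
\widetilde V:=\{x\in V:\ g_i^Tx=0\text{ and }Q_ix=0\text{ for all }i\in P\}.
\]
If $\widetilde V=V$, then the constraints in $P$ vanish identically and $u$ is a Slater point for the others, so a multiplier exists. Hence $\dim\widetilde V<\dim V$ and $P\ne\emptyset$. Let $\tilde h$ be \eqref{h} with $(\widetilde V,J)$ in place of $(V,A)$. The constraints in $P$ vanish on $\widetilde V$, so $\tilde h(0)=0$. We show that
\begin{equation}\label{recursion}
h(t)=\Theta\big(\tilde h(\sqrt t)+\sqrt t\big).
\end{equation}

Let $x$ attain $h(t)$. Since $\frac12\sum_{i\in P}\lambda_ix^TQ_ix=\sum_{i\in P}\lambda_ia_i(x)\le Ct$, we have $\|Q_ix\|\le C\sqrt t$ for $i\in P$. Also $g_i^Tx\le t$ and $\sum_{i\in P}\lambda_ig_i^Tx=0$, so $|g_i^Tx|\le Ct$ for $i\in P$. Thus $x$ is within $C\sqrt t$ of its orthogonal projection onto $\widetilde V$. All the functions are Lipschitz on the unit ball, so
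\[
h(t)\le\tilde h(C\sqrt t)+C\sqrt t\le C\big(\tilde h(\sqrt t)+\sqrt t\big).
\]

Conversely, let $\tilde x$ attain $\tilde h(\sqrt t)$. For small $t$, put $\zeta=\sqrt t/c_0\le1$ and $x=(1-\zeta)\tilde x+\zeta u$. For $j\in J$, convexity gives $a_j(x)\le0$. For $i\in P$, we have $a_i(x)=\frac12\zeta^2u^TQ_iu\le Ct$. Since $\|x-\tilde x\|\le2\zeta$,
\[
\tilde h(\sqrt t)+\sqrt t\le h(Ct)+C\sqrt t\le Ch(t).
\]
This proves \eqref{recursion}.

If the reduced problem has a multiplier at $0$, then $\tilde h(t)=O(t)$, and the claim holds with $\ell=1$. Otherwise the reduced problem has some level $\tilde\ell$ by induction, and \eqref{recursion} gives $\ell=\tilde\ell+1$. The bound on $\ell$ follows because the reduction lowers both the dimension and the number of constraints. \qed

\subsection{Proof of Lemma~\ref{lem:speed}}\label{app:speed}

Suppose the lemma is false. Then there is a sequence of aggressive steps, possibly from different runs with the given initialization, along which
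\[
\mu\to0\qquad\text{and}\qquad\rho^D\Lambda\to\infty .
\]
Since $\rho\le1$, also $\rho\Lambda\to\infty$ and $\Lambda\to\infty$. Pass to a subsequence on which $x\to\bar x$ and $y/\Lambda\to\lambda$. Then $a(\bar x)\le0$, $\lambda\ge0$ and $\|\lambda\|_1=1$. We omit the sequence index. The estimates below hold sufficiently far along the sequence, with constants that may depend on $\bar x$ and $\lambda$.

\paragraph{Step 1: a nonnegative combination of the constraints.}
Let $P=\{i:\lambda_i>0\}$. By \eqref{invariant},
\begin{equation}\label{thin}
y_i\ge c\Lambda\quad\text{and}\quad s_i\le C\mu/\Lambda\qquad(i\in P).
\end{equation}
Hence $a_i(\bar x)=0$ for $i\in P$. Dividing \eqref{b0} by $\Lambda$ gives $\grad a(\bar x)^T\lambda=0$. The convex polynomial $q:=\lambda^Ta$ thus has zero value and zero gradient at $\bar x$, so $q\ge0$ on $\R^n$. Put $\omega:=\lambda^Tw$. Since $0\le q(x^0)=\mu^0\omega-\lambda^Ts^0$, we have $\omega>0$.

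\paragraph{Step 2: the linearization error is large.}
We have $q(x)=\mu\omega-\lambda^Ts$ and $q(x^+)<(1-\rho)\mu\omega$. By \eqref{thin}, $\lambda^Ts=o(\rho\mu)$. Convexity gives
\begin{equation}\label{G}
G:=-\grad q(x)^T\Delta x\ge q(x)-q(x^+)\ge\rho\mu\omega/2 .
\end{equation}
Define $\varphi(t):=q(x+t\Delta x)-q(x)+tG$. This is a nonnegative convex polynomial of degree at most $D$ with $\varphi(0)=0$. Therefore $0\le\varphi\le\varphi(1)$ on $[0,1]$. Lagrange interpolation at $D+1$ fixed points of $[0,1]$ gives $\varphi(T)\le CT^D\varphi(1)$ for all $T\ge1$. For $T=4/\rho$, \eqref{G} and $q\ge0$ give $\varphi(T)\ge-\mu\omega+2\mu\omega=\mu\omega$. Hence
\begin{equation}\label{error}
\varphi(1)\ge c\rho^D\mu .
\end{equation}

\paragraph{Step 3: the dual direction is $O(\Lambda)$.}
Inequalities \eqref{dy-upper} and \eqref{energy} imply
\[
w^T\Delta y\ge-C\Lambda\qquad\text{and}\qquad\delta\|\Delta x\|^2\le C\rho\mu\Lambda .
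\]
Since $\grad q$ is bounded on $\X$, \eqref{G} gives $\|\Delta x\|\ge c\rho\mu$. Thus $\delta\|\Delta x\|\le C\Lambda$. Also $\grad^2\Lag_0(x,y)\Delta x=O(\Lambda)$, so \eqref{b1} yields $\grad a(x)^T\Delta y=O(\Lambda)$.

Some entries of $w$ may be zero, so we use the bounded vector
\[
z:=(\mu^0-\mu)w-\grad a(x)(x^0-x)
\]
in its place. The preceding estimates give $z^T\Delta y\ge-C\Lambda$. Convexity of $a$ gives $z\ge s^0-s$. We distinguish two kinds of constraints.
\begin{itemize}
\item If $a_i(\bar x)<0$, then $s_i\ge c$ and $y_i=O(\mu)$. By \eqref{b2}, $\Delta s_i=O(1)$, so \eqref{b3} gives $\Delta y_i=O(\mu)$.
\item If $a_i(\bar x)=0$, then $s_i\to0$, so $z_i\ge s_i^0/2>0$. By \eqref{dy-upper}, $z_i\Delta y_i\le C\Lambda$.
\end{itemize}
Each term of $z^T\Delta y$ is at most $C\Lambda$, and their sum is at least $-C\Lambda$. It follows that $\Delta y_i\ge-C\Lambda$ whenever $a_i(\bar x)=0$, and in particular for $i\in P$.

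\paragraph{Step 4: the slack cannot absorb the error.}
For $i\in P$, Step~3, \eqref{b3} and \eqref{thin} give
\[
\Delta s_i\le\frac{C\mu-s_i\Delta y_i}{y_i}\le\frac{C\mu}{\Lambda}.
\]
By \eqref{update} and \eqref{b2},
\[
0<\lambda^Ts^+=\lambda^T(s+\Delta s)-\varphi(1)\le C\mu/\Lambda-\varphi(1).
\]
With \eqref{error}, this gives $\rho^D\Lambda\le C$, a contradiction. \qed

\section{Proofs for Algorithm~\ref{alg}}\label{app:upper}

\subsection{Preliminaries}

Let $Q_0,Q_1,\dots,Q_m$ be the Hessians of $f,a_1,\dots,a_m$. Throughout, $y=\mu S^{-1}e$ and $\hat y:=y-\beta_1\mu e$. Then
\[
y/2\le\hat y\le y,\qquad H=Q_0+\sum_i\hat y_iQ_i,\qquad\grad\psi_\mu(x)=\grad f(x)+\grad a(x)^T\hat y,
\]
where the first relation is from Assumption~\ref{as:beta}. Let $\langle\cdot,\cdot\rangle_{\mu,x}$ be the bilinear form of the seminorm, and identify $u\in\R^n$ with $(0,u)$. We have $\|u\|_{\mu,x}^2=u^T\grad^2\psi_\mu(x)u/\mu$. This is positive for $u\ne0$, since otherwise $a$ would be constant on a line through $x$. By the Cauchy--Schwarz inequality,
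\begin{equation}\label{cs}
|\hat y^T\grad a(x)u|\le\mu\sqrt m\,\|u\|_{\mu,x},\qquad
\max_{\|u\|_{\mu,x}\le1}\grad\psi_\mu(x)^Tu=\mu\nu/\sqrt8 .
\end{equation}

We use the following results from \cite[Chapter~2]{nn} and \cite[Section~4.1]{nesterov}. Here a convex function $\Psi$ is \emph{self-concordant} if it tends to infinity at the boundary of its open domain and satisfies $|\Psi'''|\le2(\Psi'')^{3/2}$ along every line.

\begin{fact}\label{fact:sc}
The log barrier of a strictly feasible system of convex quadratic inequalities is self-concordant. Let $\Psi$ be self-concordant.
\begin{enumerate}
\item A displacement of length $r<1$ in the Hessian seminorm stays in the domain and changes this seminorm by a factor between $1-r$ and $1/(1-r)$.
\item Suppose the Hessian is positive definite, and let $\nu$ be the Newton decrement. A Newton step with step size $1/(1+\nu)$ stays in the domain, decreases $\Psi$ by at least $\nu-\log(1+\nu)$, and leads to a decrement of at most $2\nu^2$. If $\nu<1$, the minimizer is within distance $\nu/(1-\nu)$ in the Hessian norm at the current point.
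\end{enumerate}
\end{fact}

The function $F(\mu,x):=-\sum_i\log(\mu w_i-a_i(x))$ is self-concordant jointly in $(\mu,x)$. Since $y/2\le\hat y\le y$, the quantity $\|(t,u)\|_{\mu,x}^2$ lies between $B/2$ and $B$, where
\[
B=u^TQ_0u/\mu+(t,u)^T\grad^2F(\mu,x)(t,u).
\]
Fact~\ref{fact:sc} therefore gives the following stability property.
\begin{itemize}
\item[(S)] Suppose $\mu/2\le\mu'\le\mu$ and $\|(\mu'-\mu,x'-x)\|_{\mu,x}\le1/4$. Then $a(x')<\mu'w$, and the seminorms at $(\mu,x)$ and $(\mu',x')$ agree within a factor of $3$.
\end{itemize}
Next, fix $\mu$ and let $\Psi=8\psi_\mu/\mu$. Along any line in $x$, we have $\Psi''\ge4F''$ and $\Psi'''=8F'''$. So $\Psi$ is self-concordant, and $\nu$ is its Newton decrement.

Let $x^*$ solve \eqref{problem} and put $z=x^*+(\mu/\mu^0)(x^0-x^*)$. By convexity,
\begin{equation}\label{slater}
a(z)\le\mu w-(\mu/\mu^0)s^0,\qquad f(z)\le v(0)+C\mu .
\end{equation}
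Thus the domain of $\psi_\mu$ is nonempty and bounded, and $\psi_\mu$ has a unique minimizer $x(\mu)$. This central path is smooth and semialgebraic on $(0,\mu^0]$. If $\nu\le1/4$, then $\|x(\mu)-x\|_{\mu,x}\le1/4$ by Fact~\ref{fact:sc}, so (S) applies to $x$ and $x(\mu)$.

With $\hat y$ evaluated on the path, $x(\mu)$ minimizes the convex function $f+\hat y^Ta$. Comparing it with $z$ and using \eqref{slater} gives
\[
(\mu/\mu^0)\,\hat y^Ts^0\le f(z)-f(x(\mu))+m\mu\le v(0)-v(\|w\|_\infty\mu)+C\mu\le C\mu^\theta .
\]
Hence, on the central path,
\begin{equation}\label{y-upper}
\|y\|_1\le C\mu^{\theta-1}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:agg}}

We first bound the speed of the central path. Let a dot denote $-\mu\,d/d\mu$ along the path. Differentiating its defining equations gives
\[
H\dot x+\grad a^T\dot{\hat y}=0,\qquad\dot s=-\mu w-\grad a\,\dot x,\qquad\dot{\hat y}=-\hat y-\mu S^{-2}\dot s .
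\]
With $W:=w^T\hat y$, these imply
\[
\dot x^TH\dot x=\dot{\hat y}^T(\mu w+\dot s)=\mu\dot W-\hat y^T\dot s-\mu\|S^{-1}\dot s\|^2 .
\]
For $\xi^*:=(-\mu,\dot x)$, it follows that
\[
\|\xi^*\|_{\mu,x(\mu)}^2=\dot W-\hat y^T\dot s/\mu\le\dot W+\sqrt m\,\|\xi^*\|_{\mu,x(\mu)},
\]
and so $\|\xi^*\|_{\mu,x(\mu)}^2\le2\dot W+m$. The function $W$ is semialgebraic, and it is either positive or identically zero. Fact~\ref{fact:puiseux} and \eqref{y-upper} give $\dot W=O(\mu^{\theta-1})$. Therefore
\begin{equation}\label{path-speed}
\|\xi^*\|_{\mu,x(\mu)}\le C\mu^{(\theta-1)/2}.
\end{equation}

Now consider an aggressive step from $(\mu,x)$, and let $\xi:=(-\mu,d_x)$. Since $\alpha\le\tau$ and $\|\alpha\xi\|_{\mu,x}\le\tau$, property (S) gives $s^+>0$. Eliminating $d_y$ from \eqref{newton} gives $Hd_x-\mu\grad a(x)^TS^{-2}d_s=-\grad f(x)$. Equivalently,
\[
\mu\langle\xi,u\rangle_{\mu,x}=-\grad f(x)^Tu=\hat y^T\grad a(x)u-\grad\psi_\mu(x)^Tu\qquad\text{for all }u\in\R^n .
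\]
By \eqref{cs}, $|\langle\xi,u\rangle_{\mu,x}|\le(1+\sqrt m)\|u\|_{\mu,x}$. Taking $u=\xi-\xi^*$, whose first coordinate is zero, we obtain
\[
\|\xi\|_{\mu,x}^2\le\|\xi\|_{\mu,x}\|\xi^*\|_{\mu,x}+(1+\sqrt m)\big(\|\xi\|_{\mu,x}+\|\xi^*\|_{\mu,x}\big).
\]
Thus $\|\xi\|_{\mu,x}\le C(1+\|\xi^*\|_{\mu,x})$. Since $\nu\le\tau$, (S) and \eqref{path-speed} bound this by $C\mu^{(\theta-1)/2}$. Hence $\rho=\alpha\ge c\mu^{(1-\theta)/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

The stabilization steps are damped Newton steps on $8\psi_\mu/\mu$. By Fact~\ref{fact:sc}, they converge to $x(\mu)$ with $\nu\to0$ unless an aggressive step intervenes. This proves the first claim.

Consider an aggressive step with direction $\xi=(-\mu,d_x)$. For $t\in[0,\alpha]$, let $(\mu_t,x_t)=(\mu,x)+t\xi$, and let $\hat y_t$ be the corresponding value of $\hat y$. For any $u\in\R^n$, differentiation gives
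\[
\frac{d}{dt}\,\grad\psi_{\mu_t}(x_t)^Tu=\mu_t\langle\xi,u\rangle_{\mu_t,x_t}-\frac{\mu}{\mu_t}\,\hat y_t^T\grad a(x_t)u .
\]
By \eqref{cs} and (S), the right side is at most $9\mu(\|\xi\|_{\mu,x}+\sqrt m)\|u\|_{\mu,x}$ in absolute value. Integrating, and using $\nu\le\tau$ and $\mu\le\frac43\mu^+$, we find
\[
|\grad\psi_{\mu^+}(x^+)^Tu|\le10\tau\mu\|u\|_{\mu,x}\le40\tau\mu^+\|u\|_{\mu^+,x^+}.
\]
The new decrement is therefore at most $40\sqrt8\,\tau<1/4$. After $j$ further stabilization steps, $2\nu\le2^{-2^j}$.

Write $\mu$ for the new barrier parameter, which is at least $3/4$ of the old one. On the central path, $\grad^2\psi_\mu=H+\grad a^TY^2\grad a/\mu$, and \eqref{y-upper} shows that this matrix is $O(\mu^{-3})$. By (S), the same bound holds whenever $\nu\le1/4$. Consequently,
\[
\|\grad\psi_\mu(x)\|\le\|\grad^2\psi_\mu(x)\|^{1/2}\sqrt{\mu/8}\;\nu\le C\nu/\mu .
\]
The test in A.2 thus holds once $\nu\le\min\{\tau,c\mu^2\}$. This takes $O(\log\log(3+1/\mu))$ steps. \qed

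\section{Proof of Lemma~\ref{lem:bent}}\label{app:bent}

Put $k:=n-1$ and $\theta_i:=2^{i-n}$ for $1\le i\le n$. The exponent in the lemma is $1-3\theta_1/2$. Let $\omega:=w_k+w_n$. Every iterate satisfies
\begin{equation}\label{chain-eq}
x_k^2=\mu\omega-s_k-s_n,\qquad x_i^2=x_{i+1}+\mu w_i-s_i\quad(1\le i<k).
\end{equation}
In particular $\omega>0$.

Suppose the lemma is false, and take a sequence of aggressive steps with $\mu\to0$ and $\rho/\mu^{1-3\theta_1/2}\to\infty$. Along it $x\to0$, since $\X$ is compact and the origin is the only feasible point. As before, the estimates hold sufficiently far along the sequence.

\paragraph{Step 1: the size of the iterates.}
Set $y_0:=1$, so that $\Lambda=y_0+\dots+y_n$. The components of $\grad\Lag_0(x,y)$ are
\[
2x_1(y_1+y_k-y_n)-y_0,\qquad 2x_iy_i-y_{i-1}\quad(2\le i\le k),\qquad y_n-y_k .
\]
By \eqref{b0},
\begin{equation}\label{chain-dual}
y_n=y_k+O(\mu\Lambda),\qquad y_{i-1}=2x_iy_i+O(\mu\Lambda)\quad(1\le i\le k).
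\end{equation}
Hence $y_0,\dots,y_{k-1}$ are $o(\Lambda)$. It follows that $\Lambda\to\infty$, that $y_k$ and $y_n$ are $\Theta(\Lambda)$, and that $s_k$ and $s_n$ are $\Theta(\mu/\Lambda)$.

We show by downward induction that, for $i=k,\dots,1$,
\begin{equation}\label{sizes}
s_i=\Theta(\mu^{\theta_{i+1}}/\Lambda),\qquad x_i=\Theta(\mu^{\theta_i}),\qquad y_{i-1}=\Theta(\Lambda\mu^{1-\theta_i}).
\end{equation}
At stage $i$ we know that $y_i=\Theta(\Lambda\mu^{1-\theta_{i+1}})$; for $i=k$ this holds because $\theta_n=1$. The estimate of $s_i$ follows from \eqref{invariant}. Then \eqref{chain-eq} gives $x_i^2=\Theta(\mu^{\theta_{i+1}})$. Thus $|x_i|y_i=\Theta(\Lambda\mu^{1-\theta_i})$, which dominates the error term in \eqref{chain-dual}. Since $y_{i-1}>0$, we get $x_i>0$ and the estimate of $y_{i-1}$. This proves \eqref{sizes}.

Taking $i=1$ gives
\begin{equation}\label{Lambda}
\Lambda=\Theta(\mu^{\theta_1-1}).
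\end{equation}
In particular $\rho\Lambda\to\infty$.

\paragraph{Step 2: the step must move $x_1$.}
We show, again by downward induction, that $x_i-x_i^+\ge c\rho\mu^{\theta_i}$ for $i=k,\dots,1$. Subtracting \eqref{chain-eq} at the two iterates and using $s^+>0$ gives
\[
x_k^2-(x_k^+)^2\ge\rho\mu\omega-s_k-s_n,\qquad x_i^2-(x_i^+)^2\ge x_{i+1}-x_{i+1}^+-s_i\quad(i<k).
\]
The slack terms are $o(\rho\mu^{\theta_{i+1}})$ at stage $i$, because $\rho\Lambda\to\infty$. So the right side is at least $c\rho\mu^{\theta_{i+1}}$. Therefore
\[
x_i-x_i^+\ge\frac{x_i^2-(x_i^+)^2}{2x_i}\ge c\rho\mu^{\theta_i}.
\]
In particular,
\begin{equation}\label{dx1}
\|\Delta x\|\ge|\Delta x_1|\ge c\rho\mu^{\theta_1}.
\end{equation}

\paragraph{Step 3: the dual direction.}
The matrix $\grad^2\Lag_0(x,y)$ is diagonal, with entries
\[
2(y_1+y_k-y_n),\ 2y_2,\ \dots,\ 2y_k,\ 0 .
\]
The first entry is positive by \eqref{chain-dual} and \eqref{sizes}, so \eqref{energy} applies. The constraints $a_1,\dots,a_k$ are convex, so $\Delta y_i\le C\Lambda$ for $i\le k$. The last row of \eqref{b1} gives
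\begin{equation}\label{last-row}
|\Delta y_n-\Delta y_k|\le\delta\|\Delta x\|+C\mu\Lambda .
\end{equation}
Substituting these bounds in \eqref{energy} yields $\delta\|\Delta x\|^2\le C\rho\mu(\Lambda+\delta\|\Delta x\|)$. By \eqref{dx1},
\[
\delta\|\Delta x\|\le C\mu^{1-\theta_1}(\Lambda+\delta\|\Delta x\|),
\]
so $\delta\|\Delta x\|=o(\Lambda)$. Now \eqref{last-row} gives $\Delta y_n=\Delta y_k+o(\Lambda)$. Using \eqref{energy} once more,
\[
-C\Lambda\le w^T\Delta y\le\omega\,\Delta y_k+C\Lambda .
\]
Hence $\Delta y_k\ge-C\Lambda$, and \eqref{b3} gives $\Delta s_k\le C\mu/\Lambda$.

\paragraph{Step 4: the slack of the bent constraint.}
Since $a_k$ is quadratic,
\[
0<s_k^+=s_k+\Delta s_k-(\Delta x_k)^2-(\Delta x_1)^2\le C\mu/\Lambda-(\Delta x_1)^2 .
\]
By \eqref{Lambda} and \eqref{dx1}, $\rho^2\mu^{2\theta_1}\le C\mu^{2-\theta_1}$. Thus $\rho\le C\mu^{1-3\theta_1/2}$, contradicting the choice of the sequence. \qed

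\end{document}
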